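\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\title{The simulation cost of label distribution estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

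\begin{document}
\maketitle

\begin{abstract}
Under label shift with a general label space, estimating the target label distribution involves nested
integration with respect to the conditional distributions of the source. We determine how expensive the
estimation is when these distributions are accessed by simulation. Suppose that the importance weights lie in
$[1/2,3/2]$ and that the linear equation which identifies them has condition number at most $\kappa$, for an
integer $\kappa\ge3$. Let $\theta=\arcsin(\kappa^{-1/2})$. Up to logarithmic factors, the number of simulator
calls necessary and sufficient for estimating a target label probability within $\eps$ is
$\eps^{-\pi/(2\theta)}$ if the target features can be sampled, and $\eps^{-\max\{2,\,\pi/(4\theta)\}}$ if also
their density can be evaluated. In the second case, the Monte Carlo rate is therefore attainable for
$\kappa\le6$ and unattainable for $\kappa\ge7$. The lower bounds hold for all adaptive algorithms. The same
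examples show that the $n$th iterate of the expectation maximisation (EM) algorithm for general label spaces
cannot be evaluated to constant accuracy with fewer than $\exp(c\sqrt n)$ calls.
\end{abstract}

\section{Introduction}

A classifier or regression function usually has to be corrected before it is applied to a population whose label
frequencies differ from those seen in training. If no target labels are observed, the correction rests on an
estimate of the target label distribution which is derived from the features alone. For categorical labels and
under an assumption of label shift, the standard tools are the expectation maximisation (EM) algorithm of
Saerens et al.~\cite{saerens} and the inversion of a confusion matrix (Lipton et al.~\cite{lipton}).

Tasche~\cite{tasche} extended the EM algorithm to general label spaces as part of a study of factorizable joint
shift (FJS). He pointed out (Section~3.5 of \cite{tasche}) that the general algorithm involves nested integrals
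which may be very costly, and he left its computational properties as a topic for research. One may ask
whether a better method would remove this cost, at least for problems which are statistically benign. This
paper answers the question for the case where the source distribution is accessed by simulation. Its main
contributions are the following:
\begin{itemize}
\item Determining the exact exponent of the cost of label distribution estimation, for every integer bound
$\kappa\ge3$ on the condition number and for two kinds of access to the target features
(Theorem~\ref{th:main} below). When the target feature density is known, the Monte Carlo rate is lost between
$\kappa=6$ and $\kappa=7$.
\item Constructing well-conditioned examples in which no adaptive algorithm with a given budget can tell whether a
label probability has gone up or down (Proposition~\ref{pr:hard} below), together with estimators which show that
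the examples are extremal (Proposition~\ref{pr:upper} below).
\item Deducing that the $n$th EM iterate cannot be evaluated by simulation at a cost polynomial in $n$
(Theorem~\ref{th:EM} below).
\end{itemize}

The closest statistical result is due to Azizzadenesheli~\cite{aziz}. He obtained errors of order $N^{-1/2}$
from $N$ observations for normed label spaces, assuming that an operator on a given reproducing kernel Hilbert
space has a bounded inverse. Our lower bounds show that good conditioning in $L^2$, with no given kernel,
does not suffice for this rate.

The closest computational results concern random walk solvers for linear equations, which go back to Forsythe and
Leibler~\cite{forsythe}. Andoni et al.~\cite{andoni} showed that a single coordinate of the solution can be
expensive for a well-conditioned positive definite matrix. Montanaro and Shao~\cite{montanaro} bounded the cost of
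estimating an entry of a function of a sparse Hermitian matrix, with upper and lower bounds whose exponents differ
by a constant factor. Both lower bounds use matrices with entries of either sign and hence do not apply to
conditional expectations. For random walks on graphs, Jin et al.~\cite{jin} and Peng et al.~\cite{peng} proved
exponential lower bounds for the estimation of the spectrum from non-adaptive walks. Adaptivity can save
polynomial factors in models of this kind (Azarmehr et al.~\cite{azarmehr}), so it must be controlled if an exact
exponent is sought. We are not aware of earlier matching exponents for our problem.

Section~\ref{se:setting} describes the setting and the cost model. Section~\ref{se:cost} presents the exponents,
the estimators and the examples. Section~\ref{se:EM} deals with the EM algorithm, and Section~\ref{se:concl}
lists what remains open. Appendix~\ref{se:gauss} analyses a Gaussian field which underlies the examples, and
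Appendix~\ref{se:proofs} contains the remaining proofs.

\section{Label shift with access by simulation}
\label{se:setting}

\subsection{Setting}

We mostly adopt the notation of Tasche~\cite{tasche}.
\begin{itemize}
\item The feature variable $X$ and the label variable $Y$ take values in standard Borel spaces $\Omega_X$ and
$\Omega_Y$. The \emph{source distribution} $P$ of $(X,Y)$ has marginals $P_X$, $P_Y$ and regular conditional
distributions $P_{Y|X}$, $P_{X|Y}$.
\item The \emph{target distribution} $Q$ is related to $P$ through label shift, i.e.\ $\frac{dQ}{dP}=g(Y)$ for an
unknown label density $g$.
\item Inner products and norms without subscript are those of $L^2(P_Y)$ or $L^2(P_X)$. The operator
$Ku(x)=\int u\,dP_{Y|X=x}$ has the adjoint $K^*v(y)=\int v\,dP_{X|Y=y}$. The operator $T=K^*K$ is the transition
kernel of the Markov chain which moves from a label to a feature and from there to another label.
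\item The target feature density is $h=\frac{dQ_X}{dP_X}=Kg$. With $g_1=K^*h$, the label density solves
\begin{equation}\label{eq:linear}
Tg\ =\ g_1 .
\end{equation}
\item The quantity to be estimated is $E_Q[t(Y)]=\langle t,g\rangle$ for a measurable
$t:\Omega_Y\to[0,1]$. For $t=\one_G$ this is the target probability $Q[Y\in G]$. We call $(P,g,t)$ a
\emph{model}.
\end{itemize}

\begin{assumption}[Well-conditioned label shift]\label{as:main}
It holds that $\frac12\le g\le\frac32$, and for a known number $\kappa$ it holds that
$\|u\|^2\le\kappa\,\|Ku\|^2$ for all $u\in L^2(P_Y)$.
\end{assumption}

The second condition says that the spectrum of $T$ lies in $[1/\kappa,1]$. Under Assumption~\ref{as:main}, few
target observations are needed if $P$ can be handled analytically. Indeed, $f=KT^{-1}t$ satisfies
$E_Q[f(X)]=\langle t,g\rangle$ and $E_Q[f(X)^2]\le\frac32\langle t,T^{-1}t\rangle\le\frac32\kappa$. Hence
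$O(\kappa/\eps^2)$ target features suffice for accuracy $\eps$. The difficulty studied here is that of computing
with $P$.

\subsection{Simulator calls}

An algorithm knows $\Omega_X$, $\Omega_Y$, $\kappa$ and $\eps$. It learns about the model through the
following \emph{calls}, each of which uses fresh randomness:
\begin{itemize}
\item[(C1)] Draw $(X,Y)$ from $P$.
\item[(C2)] For a chosen $y$, draw $X$ from $P_{X|Y=y}$.
\item[(C3)] For a chosen $x$, draw $Y$ from $P_{Y|X=x}$.
\item[(C4)] For a chosen $y$, return $t(y)$.
\item[(C5)] Draw $X$ from $Q_X$.
\item[(C6)] For a chosen $x$, return the exact value of $h(x)$.
\end{itemize}
The algorithm may be randomised, and each call may depend on all previous answers. The points $x$ and $y$ need
not have been seen before. All other computation is free.

\begin{problem}[Sample access]\label{prS}
Using (C1) to (C5), estimate $E_Q[t(Y)]$ within $\eps$ with probability at least $2/3$.
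\end{problem}

\begin{problem}[Density access]\label{prD}
Do the same using (C1) to (C6).
\end{problem}

Density access provides the ingredients of a nested Monte Carlo evaluation of the EM algorithm of \cite{tasche}.
We write $N_S(\eps,\kappa)$ and $N_D(\eps,\kappa)$ for the least $N$ such that, for every pair of spaces, some
algorithm with at most $N$ calls solves Problem~\ref{prS} and Problem~\ref{prD} respectively for all models
satisfying Assumption~\ref{as:main}.

\section{The cost of label distribution estimation}
\label{se:cost}

\subsection{Exact exponents}

We write $N\approx\eps^{-a}$ if there is a constant $C=C(\kappa)$ with
$\log^{-C}(1/\eps)\le N\eps^a\le\log^C(1/\eps)$ for all sufficiently small $\eps$.

\begin{theorem}\label{th:main}
Let $\kappa\ge3$ be an integer and $\theta=\arcsin(\kappa^{-1/2})$. Then the following statements hold as
$\eps\to0$:
\begin{itemize}
\item[(i)] $N_S(\eps,\kappa)\approx\eps^{-\pi/(2\theta)}$.
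\item[(ii)] If $\kappa\le6$ then $N_D(\eps,\kappa)$ lies between two positive multiples of $\eps^{-2}$.
\item[(iii)] If $\kappa\ge7$ then $N_D(\eps,\kappa)\approx\eps^{-\pi/(4\theta)}$, and $\pi/(4\theta)>2$.
\end{itemize}
The lower bounds in (i) and (iii) hold already for finite spaces, uniform marginals $P_X$ and $P_Y$, and
indicator functions $t$. They remain true if (C3) returns the whole posterior distribution $P_{Y|X=x}$.
\end{theorem}

The proof is given at the end of Section~\ref{se:hard}. The threshold between (ii) and (iii) comes from the
equation $\theta=\pi/8$, whose solution is $\kappa=4+2\sqrt2=6.82\ldots$. Table~\ref{tab:exp} lists some values.
For $\kappa\ge7$, being able to evaluate $h$ halves the exponent.

\begin{table}[ht]
\centering
\caption{Exponent of $1/\eps$ according to Theorem~\ref{th:main}, rounded to two decimals.}\label{tab:exp}
\smallskip
\begin{tabular}{|l||c|c|c|c|c|c|c|}\hline
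$\kappa$ & 3 & 4 & 6 & 7 & 10 & 25 & 100\\\hline\hline
Sample access & 2.55 & 3 & 3.74 & 4.05 & 4.88 & 7.80 & 15.68\\\hline
Density access & 2 & 2 & 2 & 2.03 & 2.44 & 3.90 & 7.84\\\hline
\end{tabular}
\end{table}

\subsection{Solving Problems~\ref{prS} and \ref{prD} by random walks}

\begin{proposition}\label{pr:upper}
Let $\kappa>2$ be a real number and $\theta=\arcsin(\kappa^{-1/2})$. Put $\beta=\theta$ for Problem~\ref{prS} and
$\beta=2\theta$ for Problem~\ref{prD}. Under Assumption~\ref{as:main}, the problem can be solved with
$O(\eps^{-2})$ calls if $\beta>\pi/4$, and with $O\bigl(\eps^{-\pi/(2\beta)}\log^{11}(1/\eps)\bigr)$ calls otherwise.
The constants depend only on $\kappa$.
\end{proposition}

See Appendix~\ref{se:upper} for a proof. The estimators combine three observations:
\begin{itemize}
\item Assumption~\ref{as:main} forces the chain $T$ to stay where it is with probability at least $1/\kappa$.
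Removing this holding probability leaves a Markov kernel $S$ with spectrum in $[0,1]$. Solving
\eqref{eq:linear} then means inverting $S+\tan^2\theta$.
\item The cost of evaluating $F(S)$ by random walks is governed by the size of $F$ on the unit disc. The function
$\cos(l\artanh\sqrt z)$ is bounded by $1$ on $[0,1]$ and by $e^{\pi l/4}$ on the disc, and it is about
$e^{l\theta}$ at $z=-\tan^2\theta$. The ratio of the last two exponents determines the cost.
\item Under density access, $\langle t,F_1(S)F_2(S)g_1\rangle$ can be estimated by running separate walks for
$F_1(S)t$ and $F_2(S)g_1$ from a common label. The costs of the two factors then add up instead of being
multiplied.
\end{itemize}
Random walk estimators based on Cauchy's bound appear in Montanaro and Shao~\cite{montanaro}. Polyanskiy et
al.~\cite{polyanskiy} obtained sharp exponents for population recovery from extremal problems for analytic
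functions. The allocation of the effort follows the multilevel method (Giles~\cite{giles}), with inner sample
sizes chosen adaptively in the spirit of Giles and Haji-Ali~\cite{hajiali}.

\subsection{A family of hard models}
\label{se:hard}

In the following example, each feature is compatible with only $\kappa$ candidate labels, and the candidates
resemble each other in a hidden way.

\begin{example}\label{ex:hard}
Fix integers $\kappa\ge3$ and $J,D\ge1$, rational numbers $w_1,\ldots,w_J\in(-1,1)$, numbers
$\alpha_1,\ldots,\alpha_J\in[-1,1]$ and $B\ge1$, and a sign $\sigma\in\{-1,1\}$.
\begin{itemize}
\item A label $y=(z,a)$ consists of \emph{spins} $z\in\{-1,1\}^J$ and a \emph{tag} $a\in\{1,\ldots,D\}$.
\item Let $\xi$ be uniform on $\{-1,1\}^J$. Given $\xi$, draw independent labels $Y_1,\ldots,Y_\kappa$. Each has a
uniform tag, and its $j$th spin equals $\xi_j$ with probability $(1+w_j)/2$, all independently. Let
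$X=(\xi,Y_1,\ldots,Y_\kappa)$ and $Y=Y_I$ for an independent uniform index $I$. This defines $P$. As all
probabilities are rational, we can split each value of $X$ into copies with the same posterior so that $P_X$ becomes
uniform.
\item Draw independent standard normal numbers $\zeta_a,\zeta'_a$, $a\le D$, and for $y=(z,a)$ let
\[
U(y)=z_1\zeta_a+\frac{\sigma}{\sqrt J}\sum_{j=1}^J\alpha_jz_j,\qquad
V(y)=z_1\zeta'_a+\frac1{\sqrt J}\sum_{j=1}^Jz_j .
\]
With $\chi(u)=\max(-1,\min(1,u))$, define $g=1+\frac12\chi(U/B)$, $G=\{V>0\}$ and $t=\one_G$. Since $U$ and $V$
are odd in $z$, we have $E_P[g(Y)]=1$ and, almost surely, $P[Y\in G]=\frac12$.
\item Finally, rename the labels and the features by two independent uniformly random permutations.
\end{itemize}
The result is a random model. The algorithm is told neither $\sigma$, nor the normal numbers, nor the
permutations.\hfill$\square$
\end{example}

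The calls disclose $U$ only through sums over the candidates of a feature. We choose $(w_j,\alpha_j)$ so that
these sums are nearly uncorrelated with the values of $V$ at all labels which the algorithm can reach, whereas
$U(Y)$ and $V(Y)$ are much more strongly correlated.

\begin{proposition}\label{pr:hard}
There are absolute constants $c_1,c_2,C_1,C_2>0$ with the following property. Let $\kappa\ge3$ and $N\ge1$ be
integers, let $L\ge4$, and put
\[
\theta=\arcsin(\kappa^{-1/2}),\qquad q=600\,\kappa N,\qquad\eta=3\sqrt\kappa\,e^{-\pi L/4},\qquad
B=C_1\sqrt L\,\log q .
\]
Then $J$, $D$ and $(w_j,\alpha_j)$ in Example~\ref{ex:hard} can be chosen, independently of $\sigma$, such that
the following statements hold:
\begin{itemize}
\item[(i)] The model satisfies Assumption~\ref{as:main}, and
$E_P[|u(Y)|]\le C_2\sqrt\kappa\,E_P[|Ku(X)|]$ for all $u$.
\item[(ii)] For each $\sigma$, with probability at least $0.99$,
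\[
\sigma\bigl(Q[Y\in G]-\tfrac12\bigr)\ \ge\ c_1e^{-L\theta}/B\qquad\text{and}\qquad\|g-1\|\ \le\ 1/B .
\]
\item[(iii)] Let $\sigma$ be a fair random sign. An algorithm with at most $N$ calls guesses $\sigma$ correctly with
probability at most $0.6$, provided that
\[
q^2\eta^2L\log^2q\le c_2\ \ \text{(density access)}\qquad\text{or}\qquad
q\,\eta^2\log q\le c_2\ \ \text{(sample access)}.
\]
This remains true if (C3) returns $P_{Y|X=x}$.
\end{itemize}
\end{proposition}

See Appendix~\ref{se:lower} for a proof of Proposition~\ref{pr:hard}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds follow from Proposition~\ref{pr:upper}, because $\theta<\pi/4$ for $\kappa\ge3$, and
$2\theta>\pi/4$ if and only if $\kappa<4+2\sqrt2$.

For the lower bounds in (i) and (iii), define $\beta$ as in Proposition~\ref{pr:upper}. For large $N$ let
$L=\frac{2\beta}{\pi\theta}\log(N\log^2N)$. The left-hand side of the relevant condition in
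Proposition~\ref{pr:hard}~(iii) is $O(1/\log N)$, so the condition holds. As $\beta<\pi/2$ and
$B=O(\log^{3/2}N)$, we also have
\[
c_1e^{-L\theta}/B\ >\ \eps_N:=N^{-2\beta/\pi}\log^{-4}N
\]
for large $N$. An algorithm with accuracy $\eps_N$ would, by comparing its estimate with $\frac12$, guess $\sigma$
with probability at least $0.99\cdot\frac23>0.6$. Hence it needs more than $N$ calls. For
$N=\lfloor\eps^{-\pi/(2\beta)}\log^{-C}(1/\eps)\rfloor$ with $C$ large, we have $\eps\le\eps_N$ for small $\eps$,
which gives the claims.

For the lower bound in (ii), take $X=Y\in\{0,1\}$, $g=1$, $t(y)=y$ and $P[Y=1]=\frac12\pm2\eps$. Each call then
reveals at most one toss of a coin, and telling the two coins apart takes order $\eps^{-2}$ tosses.
\end{proof}

\section{The EM algorithm}
\label{se:EM}

Started from the source label distribution, the EM algorithm of Tasche~\cite{tasche} (Section~3.3) reads
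\begin{equation}\label{eq:EM}
g_0=1,\qquad h_n=Kg_n,\qquad g_{n+1}=g_n\,K^*(h/h_n),
\end{equation}
and its $n$th approximation $Q^{(n)}$ of $Q$ has the density $g_n(Y)$ with respect to $P$. The iterates are
repeatedly nested expectations. At any fixed depth and under regularity conditions, such expectations can be
estimated at or near the Monte Carlo rate (Syed and Wang~\cite{syed}). The next theorem concerns the dependence
on $n$.

\begin{theorem}\label{th:EM}
There are absolute constants $c,\eps_0>0$ such that for all sufficiently large $n$, each of the following tasks
requires at least $e^{c\sqrt n}$ calls on suitable finite spaces, for any algorithm with density access and success
probability $2/3$:
\begin{itemize}
\item[(i)] Estimating $Q^{(n)}[Y\in G]$ within $1/n$ for all models with $t=\one_G$ and
$\frac12\le g\le\frac32$.
\item[(ii)] Estimating $Q^{(n)}[Y\in G]$ within $\eps_0$ for all models with $t=\one_G$, $g>0$ and
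$E_P[g(Y)^2]\le2$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:EM}]
We first recall an argument of Csisz\'ar and Tusn\'ady~\cite{csiszar}. The distribution with $P$-density
$g_k(Y)h(X)/h_k(X)$ has the label density $g_{k+1}$. Passing to marginals does not increase the Kullback-Leibler
divergence, so that
\[
\KL_{P_Y}(g\parallel g_{k+1})\ \le\ E_Q\Bigl[\log\frac{g(Y)\,h_k(X)}{g_k(Y)\,h(X)}\Bigr]
\ =\ \KL_{P_Y}(g\parallel g_k)-\KL_{P_X}(h\parallel h_k).
\]
The last term is non-increasing in $k$ (Corollary~3.10 of \cite{tasche}). Summation gives
$\KL_{P_X}(h\parallel h_n)\le\KL_{P_Y}(g\parallel1)/n\le\|g-1\|^2/n$.

Apply Proposition~\ref{pr:hard} with $\kappa=\lfloor c_3n\rfloor$, $L=\sqrt\kappa$ and
$N=\lfloor e^{L/2}\rfloor$. Then $L\theta\le\pi/2$, and $B$ is of order $n^{3/4}$. The condition for density access
holds for large $n$ because $\pi/2>1$. On the event in Proposition~\ref{pr:hard}~(ii), part (i) of the proposition and
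Pinsker's inequality yield
\[
E_P[|g_n(Y)-g(Y)|]\ \le\ C_2\sqrt\kappa\,E_P[|h_n(X)-h(X)|]\ \le\ C_2\sqrt{2c_3}/B .
\]
Choose $c_3$ such that $C_2\sqrt{2c_3}\le c_4:=\frac12c_1e^{-\pi/2}$. Then
\begin{equation}\label{eq:EMgap}
\sigma\bigl(Q^{(n)}[Y\in G]-\tfrac12\bigr)\ \ge\ c_4/B .
\end{equation}
As $c_4/B>1/n$ for large $n$, a solution of task (i) guesses $\sigma$ with probability at least $0.66$. Hence it
needs more than $N$ calls.

For (ii), take an odd $k\in[B^2/4,B^2/2]$ and form the $k$-fold product of the same model. Let $G^*$ be the set of
label vectors which have most of their coordinates in $G$. On the event above, the product label density has second
moment at most $(1+B^{-2})^k\le2$. By \eqref{eq:EM}, the EM iterates of a product are the products of the EM
iterates. Thus \eqref{eq:EMgap} and the central limit theorem show that the $n$th iterate assigns to $G^*$ a
probability $p$ with $\sigma(p-\frac12)\ge\Phi(c_4)-\frac12-o(1)$, where $\Phi$ is the standard normal distribution
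function. Let $\eps_0=\frac12(\Phi(c_4)-\frac12)$. A call to the product can be simulated with $k$ calls to one
factor. Therefore task (ii) needs more than $N/k\ge e^{c\sqrt n}$ calls.
\end{proof}

\begin{remark}[Regression and other types of shift]\label{rm:regression}
Replace each label and each feature of a finite model by an interval, and draw the positions within the intervals
uniformly. The calls to the new model can be simulated one for one, and the EM iterates do not change. If the two
positions are independent, we obtain Theorem~\ref{th:EM} for real-valued $X$ and $Y$ with a joint Lebesgue
density. If they are given by the same uniform variable, Assumption~\ref{as:main} is preserved and we obtain
Theorem~\ref{th:main} for continuously distributed labels. Since label shift is a special case of the constrained FJS
of Section~3.3 of \cite{tasche}, the lower bounds also apply to methods designed for that assumption.
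\end{remark}

\section{Concluding remarks}
\label{se:concl}

We have shown that, under access by simulation, the cost of nested integration observed in \cite{tasche} belongs to
the estimation problem and cannot be avoided by replacing the EM algorithm. It is present under exact label shift,
with bounded importance weights, a small condition number and a perfect probabilistic classifier. Cheaper methods must
rely on further structure, such as a small number of labels or known smoothness.

Some questions remain. For non-integer $\kappa>3$, our results only place the exponent between the values of the
formulae at $\lfloor\kappa\rfloor$ and at $\kappa$. We have not tried to minimise the number of labels in
Example~\ref{ex:hard}, and we do not claim that the order $\sqrt n$ in Theorem~\ref{th:EM} is optimal. Finally, by
Lemma~\ref{le:hold} below, Assumption~\ref{as:main} excludes sources with a joint Lebesgue density. Upper bounds for
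such sources require assumptions of a different kind.

\appendix

\section{Adaptive observation of a Gaussian field}
\label{se:gauss}

In this appendix, $\kappa,L,\theta,q,\eta$ are as in Proposition~\ref{pr:hard}, $\rho=1-1/L$, and $C$ denotes
absolute constants.

\subsection{The field}

\begin{lemma}\label{le:spectrum}
There are random variables $w$ and $\alpha$ with $|w|\le\rho$ and $|\alpha|\le1$ such that
\[
\gamma:=E[\alpha]\ge e^{-L\theta-1}\qquad\text{and}\qquad
\bigl|E\bigl[\alpha\,w^{2k}\bigl(1+(\kappa-1)w^2\bigr)\bigr]\bigr|\le\eta\,\rho^{2k+1}\quad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
Define $\vartheta\in(0,\pi/4)$ by $\cot\vartheta=\rho\sqrt{\kappa-1}$. Integration along the boundary of the strip
$0\le\operatorname{Im}s\le\pi$, which contains the poles $i\vartheta$ and $i(\pi-\vartheta)$, gives
\begin{equation}\label{eq:fourier}
\int_{\mathbb R}\frac{e^{iLs}\,ds}{\cosh2s-\cos2\vartheta}
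=\frac{\pi\,e^{-L\vartheta}}{\sin2\vartheta}\cdot\frac{1-e^{-L(\pi-2\vartheta)}}{1-e^{-L\pi}} .
\end{equation}
This formula is valid for every $L>0$ at fixed $\vartheta$. Its limit for $L\to0$ shows that
\[
p(s)=\frac{\sin2\vartheta}{(\pi-2\vartheta)(\cosh2s-\cos2\vartheta)}
\]
is a probability density. Draw $s$ from $p$ and let $w=\rho\tanh s$, $\alpha=\cos(Ls)$. Since $(1-e^{-Lx})/x$
decreases in $x$, \eqref{eq:fourier} implies $\gamma\ge e^{-L\vartheta}$. By concavity of the arctangent,
$\vartheta=\arctan(\rho^{-1}\tan\theta)\le\theta/\rho$. Hence $L\vartheta\le L\theta+\theta/\rho\le L\theta+1$.

Next, $1+(\kappa-1)w^2=(\cosh2s-\cos2\vartheta)/(2\sin^2\vartheta\cosh^2s)$. The second expected value in the
lemma therefore equals
\[
\frac{\rho^{2k}\cot\vartheta}{\pi-2\vartheta}\int_{\mathbb R}e^{iLs}\,\frac{\tanh^{2k}s}{\cosh^2s}\,ds .
\]
Move the line of integration to $\operatorname{Im}s=\pi/4$. There $|\tanh s|=1$ and
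$|\cosh s|^2=\frac12\cosh(2\operatorname{Re}s)$, so the integral has modulus at most $\pi e^{-\pi L/4}$. The claim
follows from $\pi-2\vartheta\ge\pi/2$ and $\cot\vartheta\le\rho\sqrt\kappa$.
\end{proof}

Let $\mathcal T$ be the finite forest of depth $2q$ with $q$ roots, in which nodes of even depth are called
\emph{label nodes} and nodes of odd depth are called \emph{feature nodes}. Each label node of depth less than $2q$ has
$q$ children. Each feature node has $\kappa-1$ children and thus $\kappa$ neighbours. We write $v\sim x$ for neighbours
and $d$ for the graph distance, with $d=\infty$ between different trees and $w^\infty=0$.

Fix a sequence $(w_j,\alpha_j)$ in $(\mathbb Q\cap(-1,1))\times[-1,1]$ whose empirical distributions converge weakly
to the law of $(w,\alpha)$. Attach spins $z_i\in\{-1,1\}^J$ to the nodes $i$ as follows. At the roots they are
uniform, and the $j$th spin of any other node equals that of its parent with probability $(1+w_j)/2$, all
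independently. Then $E[z_{i,j}z_{i',j}]=w_j^{d(i,i')}$. For label nodes $v$ and $\sigma=\pm1$ let
\begin{equation}\label{eq:spinfield}
U_v=\zeta_v+\frac{\sigma}{\sqrt J}\sum_{j=1}^J\alpha_jz_{v,j},\qquad V_v=\zeta'_v+\frac1{\sqrt J}\sum_{j=1}^Jz_{v,j},
\end{equation}
with independent standard normal $\zeta_v,\zeta'_v$. As $J\to\infty$, the sums converge jointly in distribution by
the central limit theorem. Thanks to the normal summands, the joint densities of $(U,V)$ converge pointwise. Hence the law of
$(U,V)$ converges in total variation to the centred Gaussian law $\PP_\sigma$ with
\begin{equation}\label{eq:cov}
\begin{gathered}
\Cov(U_v,U_{v'})=\one_{\{v=v'\}}+E[\alpha^2w^{d(v,v')}],\qquad
\Cov(V_v,V_{v'})=\one_{\{v=v'\}}+E[w^{d(v,v')}],\\
\Cov(U_v,V_{v'})=\sigma\,E[\alpha\,w^{d(v,v')}].
\end{gathered}
\end{equation}
By convexity, \eqref{eq:cov} defines a Gaussian law $\PP_\sigma$ for every $\sigma\in[-1,1]$, under which $(U,V)$ is the
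sum of the white noise $(\zeta,\zeta')$ and an independent Gaussian field.

The \emph{value} of a label node is $Z_v=V_v$, and that of a feature node is $Z_x=\sum_{v\sim x}U_v$. The covariance
matrix of $Z$ has the form $\Sigma_\sigma=\Sigma_0+\sigma\Delta$. Here $\Sigma_0$ vanishes between nodes of different
types and $\Delta$ vanishes between nodes of the same type. If $d(x,v)=2k+1$, then one neighbour of $x$ has distance
$2k$ from $v$ and the other $\kappa-1$ have distance $2k+2$. Lemma~\ref{le:spectrum} thus gives
\begin{equation}\label{eq:Delta}
|\Delta_{ij}|\ \le\ \eta\,\rho^{d(i,j)}\quad\text{for all nodes }i,j.
\end{equation}
For a set $A$ of nodes, a subscript $A$ denotes restriction to $A$, and
$\|b\|_A^2=b_A^\top\Sigma_{\sigma,A}^{-1}b_A$.

\begin{lemma}\label{le:norm}
Let $|A|=q$ and $\sigma\in[-1,1]$. Then $\Sigma_{\sigma,A}$ is invertible and
$\|b\|_A^2\le2q\max_{i\in A}b_i^2$ for all $b$.
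\end{lemma}

\begin{proof}
Let $\Lambda$ be the matrix which maps $(\zeta,\zeta')$ to its contribution to $Z_A$. Then
$\Sigma_{\sigma,A}-\Lambda\Lambda^\top$ is positive semidefinite. So it suffices to solve $\Lambda(c,c')=b_A$ with
$|c|^2+|c'|^2\le2q$ whenever $\max_{i\in A}|b_i|\le1$. Let $c'_v=b_v$ for label nodes $v\in A$. Proceeding from the roots,
let $c_v=(b_x-c_{v_0})/(\kappa-1)$ if $v$ is a child of a feature node $x\in A$ with parent $v_0$. Set all other entries to
zero. This solves the equation, and $|c_v|\le1/(\kappa-2)$ by induction. Each feature node in $A$ contributes at most
$(\kappa-1)/(\kappa-2)^2\le2$ to $|c|^2$.
\end{proof}

\subsection{Explorations}

\begin{definition}\label{de:explore}
An \emph{exploration} selects $q$ distinct nodes $A=(i_1,\ldots,i_q)$, each on the basis of the values of the previous
ones. It is \emph{rooted} if every selected node is a root or a child of a previously selected node. It is
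\emph{restricted} if the only feature nodes which it may select are the first children of the roots.
\end{definition}

We treat deterministic explorations. The bounds extend to randomised ones by conditioning on their internal randomness.
We use two standard facts, which follow by successive conditioning under $\PP_\sigma$:
\begin{itemize}
\item The density $p_\sigma(z)$ of $Z_A$ at $z\in\mathbb R^q$ is that of $N(0,\Sigma_{\sigma,A})$, where $A$ is the list
selected upon seeing $z$. Given $Z_A$, the field has the same law as if $A$ had been fixed in advance.
\item Let $\Sigma_{\sigma,A}=\Gamma\Gamma^\top$ be the Cholesky factorisation. Row $k$ of $\Gamma^{-1}$ depends only on
$i_1,\ldots,i_k$. The entry $\nu_k$ of $\nu=\Gamma^{-1}Z_A$ is standard normal and independent of the first $k-1$
values.
\end{itemize}
Define
\[
\mu(b)\ =\ b_A^\top\Sigma_{\sigma,A}^{-1}Z_A\ =\ \sum_{k=1}^q(\Gamma^{-1}b_A)_k\,\nu_k .
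\]
Call $b$ \emph{predictable} if $b_{i_k}$ is determined by the first $k-1$ values for every $k$. Then the sum is a martingale with
conditionally Gaussian increments and total conditional variance $\|b\|_A^2$. In particular,
\begin{equation}\label{eq:mart}
\EE_\sigma[\mu(b)^2]=\EE_\sigma[\|b\|_A^2],\qquad\text{and}\qquad
\EE_\sigma[e^{u\mu(b)}]\le e^{u^2\lambda^2/2}\ \text{ for }u\in\mathbb R\text{ if always }\|b\|_A\le\lambda .
\end{equation}

Aaronson and Ambainis~\cite{aaronson} controlled adaptive queries to weakly correlated Gaussian variables by martingales
and a union bound over all variables. Our forest is too large for such a union bound. The next lemma uses the decay of the
correlations instead.

\begin{lemma}\label{le:max}
Let $\lambda>0$, and let $b^{(i)}$, $i\in\mathcal T$, be deterministic vectors such that
$|b^{(i)}_j|\le q\lambda\rho^{d(i,j)}$ for all $j$ and $\|b^{(i)}\|_A\le\lambda$ for all sets $A$ of size $q$. Then
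every rooted exploration satisfies
\[
\EE_\sigma\Bigl[\max_{i\in A}\mu(b^{(i)})^2\Bigr]\ \le\ C\lambda^2L\log^2q .
\]
\end{lemma}

\begin{proof}
Let $d_0=\lceil3L\log q\rceil$, so that $\rho^{d_0}\le q^{-3}$. An \emph{address} consists of a time $k\le q$ and a
sequence of at most $d_0$ numbers from $\{1,\ldots,q\}$. There are at most $q^{d_0+2}$ addresses. Read the numbers as
instructions for descending from $i_k$ through successive children. Call the address \emph{valid} if this leads to a node
$i$ whose distance from each of $i_1,\ldots,i_{k-1}$ exceeds $d_0$. In that case, let $\tilde b$ be $b^{(i)}$ with the
entries at $i_1,\ldots,i_{k-1}$ replaced by zero. Otherwise let $\tilde b=0$.

For each fixed address, $\tilde b$ is predictable. If the address is valid, Lemma~\ref{le:norm} gives
\[
\|b^{(i)}-\tilde b\|_A\ \le\ \sqrt{2q}\;q\lambda\,q^{-3}\ \le\ \lambda/q .
\]
Thus always $\|\tilde b\|_A\le2\lambda$. By \eqref{eq:mart} and a union bound, the maximum of $\mu(\tilde b)^2$ over all
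addresses has expected value at most $C\lambda^2d_0\log q$.

Every $i\in A$ has a valid address. To see this, let $i_k$ be its ancestor $d_0$ generations up, or its root if there is no
such ancestor. No node selected before $i_k$ is a descendant of $i_k$, so each of them has distance more than $d_0$ from
$i$. Finally, $|\mu(b^{(i)})-\mu(\tilde b)|\le\lambda|\nu|/q$ and $\EE_\sigma[|\nu|^2]=q$.
\end{proof}

\begin{proposition}\label{pr:gauss}
Let $\sigma=\pm1$.
\begin{itemize}
\item[(i)] A rooted exploration satisfies $\KL(p_0\parallel p_\sigma)\le Cq^2\eta^2L\log^2q$.
\item[(ii)] A restricted exploration satisfies $\KL(p_0\parallel p_\sigma)\le Cq\,\eta^2\log q$.
\item[(iii)] A rooted exploration satisfies $\EE_\sigma[\max_vU_v^2]\le CL\log^2q$, where $v$ ranges over the label nodes
in $A$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $W=\Sigma_{0,A}^{-1}Z_A$ and $H=\Delta_AW$. The block structure implies $\tr(\Sigma_{0,A}^{-1}\Delta_A)=0$. Hence
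the derivative of $\log p_\sigma(Z_A)$ at $\sigma=0$ is $\frac12W^\top\Delta_AW$. As there are only finitely many possible
lists $A$, we may differentiate $\int p_\sigma=1$ under the integral sign. This gives $\EE_0[W^\top\Delta_AW]=0$.
Applying the resolvent identity twice, we find for $\sigma=\pm1$
\[
2\log\frac{p_0(Z_A)}{p_\sigma(Z_A)}
=-\sigma W^\top\Delta_AW+H^\top\Sigma_{\sigma,A}^{-1}H+\log\det\bigl(I+\sigma\Sigma_{0,A}^{-1}\Delta_A\bigr).
\]
The last term is at most $\sigma\tr(\Sigma_{0,A}^{-1}\Delta_A)=0$. Therefore
\begin{equation}\label{eq:KL}
\KL(p_0\parallel p_\sigma)\ \le\ \tfrac12\,\EE_0\bigl[H^\top\Sigma_{\sigma,A}^{-1}H\bigr].
\end{equation}
Observe that $H_i=\mu(\Delta_{i\cdot})$, with $\mu$ formed under $\PP_0$.

\emph{ad (i).} By Lemma~\ref{le:norm}, the right-hand side of \eqref{eq:KL} is at most $q\,\EE_0[\max_{i\in A}H_i^2]$. By
\eqref{eq:Delta} and Lemma~\ref{le:norm}, Lemma~\ref{le:max} applies under $\PP_0$ to the rows of $\Delta$, with
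$\lambda=\sqrt{2q}\,\eta$.

\emph{ad (ii).} The admissible feature nodes lie in different trees. Hence the white noise alone ensures that
$\Sigma_{\sigma,A}-I$ and $\Sigma_{0,A}-I$ are positive semidefinite, and \eqref{eq:KL} is at most
$\frac12\EE_0[|H|^2]$. Summing over the admissible feature nodes $x$ and using \eqref{eq:mart} gives
\[
\sum_x\EE_0[\mu(\Delta_{x\cdot})^2]\ \le\ \EE_0\Bigl[\sum_{v\in A}\sum_x\Delta_{xv}^2\Bigr]\ \le\ q\,\eta^2 .
\]
For a label node $v\in A$, let $x$ be the admissible feature node of its tree. Under $\PP_0$, $Z_x$ is independent of all
other admissible values. So $H_v=\Delta_{vx}Z_x/\Var Z_x$ if $x\in A$, and $H_v=0$ otherwise. Since $\Var Z_x\ge1$, the label
nodes contribute at most $q\eta^2\,\EE_0[\max_xZ_x^2/\Var Z_x]\le Cq\eta^2\log q$.

\emph{ad (iii).} Let $b^{(v)}_j=\Cov(U_v,Z_j)$ under $\PP_\sigma$ for label nodes $v$, and $b^{(x)}=0$ for feature nodes
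$x$. Then $\|b^{(v)}\|_A^2\le\Var U_v\le2$, and $|b^{(v)}_j|\le3\kappa\rho^{d(v,j)}$ by \eqref{eq:cov}. So
Lemma~\ref{le:max} applies with $\lambda=\sqrt2$. Given $Z_A$, each $U_v-\mu(b^{(v)})$ is centred Gaussian with variance at
most $2$. The largest square among at most $q$ such variables has expected value at most $C\log q$.
\end{proof}

\section{Proofs}
\label{se:proofs}

\subsection{Proof of Proposition~\ref{pr:hard}}
\label{se:lower}

We take $(w_j,\alpha_j)$ from Appendix~\ref{se:gauss}, and choose first $J$ and then $D$ sufficiently large in terms of
$\kappa$, $L$ and $N$.

\medskip\noindent\emph{ad (i).} We have $Ku(X)=\frac1\kappa\sum_iu(Y_i)$. With $\bar u=E[u(Y_1)\,|\,\xi]$, conditional
independence gives
\[
\|Ku\|^2=\tfrac1\kappa\|u\|^2+\bigl(1-\tfrac1\kappa\bigr)E[\bar u^2]\ \ge\ \tfrac1\kappa\|u\|^2 .
\]
The Marcinkiewicz-Zygmund inequality (Chow and Teicher~\cite{chow}, Section~10.3) states that
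$E[|\sum_iW_i|]\ge c\,E[(\sum_iW_i^2)^{1/2}]$ for independent centred $W_i$ and an absolute $c>0$. For $\kappa$ summands,
the right-hand side is at least $c\kappa^{-1/2}\sum_iE[|W_i|]$. Apply this conditionally on $\xi$ to
$W_i=u(Y_i)-\bar u$. Since $E[|\bar u|]\le E[|Ku(X)|]$, we obtain
\[
c\kappa^{-1/2}E[|u(Y_1)-\bar u|]\ \le\ E[|Ku(X)-\bar u|]\ \le\ 2E[|Ku(X)|],
\]
and the triangle inequality gives the second claim.

\medskip\noindent\emph{ad (ii).} Both $Q[Y\in G]-\frac12$ and $\|g-1\|^2$ are averages over the tags of bounded,
independent and identically distributed terms. As $D\to\infty$ and then $J\to\infty$, they converge in probability to
\[
\tfrac12\EE_\sigma\bigl[\one_{\{V_v>0\}}\chi(U_v/B)\bigr]\qquad\text{and}\qquad
\tfrac14\EE_\sigma\bigl[\chi(U_v/B)^2\bigr]\le\frac1{2B^2},
\]
for any label node $v$. By \eqref{eq:cov}, $\Var V_v=2$, $1\le\Var U_v\le2$ and $\Cov(U_v,V_v)=\sigma\gamma$. Hence
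$\PP_\sigma[V_v>0\,|\,U_v]=\Phi(\sigma\lambda U_v)$ for some $\lambda\ge\gamma/3$, and the first limit equals
\[
\tfrac\sigma2\,\EE_\sigma\bigl[\bigl(\Phi(\lambda U_v)-\tfrac12\bigr)\chi(U_v/B)\bigr].
\]
The integrand is non-negative. On the event $|U_v|\ge1$, which has probability at least $0.3$, it is at least
$(\Phi(\gamma/3)-\frac12)/B$. Now (ii) follows from $e^{-L\theta-1}\le\gamma\le1$.

\medskip\noindent\emph{ad (iii).} Fix an algorithm and a sign $\sigma$. We turn the algorithm into an exploration in three
steps, each of which changes the law of its output by at most $0.01$ in total variation.

\emph{Step 1: Removing the target draws.} Replace (C5) by rejection sampling, i.e.\ draw $X$ by (C1) and accept it with
probability $h(X)/2$. The expected total number of proposals is at most $2N$. Abort if more than $200N$ are needed, which
has probability at most $0.01$. The new algorithm makes at most $401N$ calls. In the case of sample access, it evaluates $h$
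only at features just produced by (C1).

\emph{Step 2: Answering the calls on the forest.} In addition to the spins, give each label node of $\mathcal T$ an
independent uniform tag. A label node then represents a label. A feature node represents the feature which consists of its
spins and its $\kappa$ neighbours in random order, with a uniformly chosen copy. The roots are independent draws from
$P_Y$. Given a label node, its children are independent draws from $P_{X|Y}$, because the spin transitions are
reversible.

Reveal the two random permutations only as far as needed, by keeping a table of the names of \emph{opened} nodes. A newly
opened node receives a uniformly random unused name unless its name is prescribed below. When a feature node is opened, so
are its children.
\begin{itemize}
\item If a call refers to a label name which is not in the table, first open a new root under this name. If it refers to a
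feature name which is not in the table, first open a new root, and then its first child under this name.
\item For (C1), open a new root and its first child and return their names. For (C2), open the next child of the label node
and return its name.
\item For (C3), return the name of a random neighbour of the feature node, or the set of all their names.
\item For (C4), return $\one_{\{V_v>0\}}$. For (C6), return $1+\frac1{2\kappa}\sum_{v\sim x}\chi(U_v/B)$. Here $U_v$ and
$V_v$ are the values of $U$ and $V$ at the label represented by $v$.
\end{itemize}
At most $401(\kappa+1)N\le q$ nodes are opened, so the forest is large enough.

In the true model, a name which is not in the table belongs to a uniformly random point among those not yet named. As $P_Y$
and $P_X$ are uniform, this is the law of a new root, or of its first child, conditioned on representing an unnamed point. If
all tags in $\mathcal T$ are distinct, then distinct nodes represent distinct points. The procedure can therefore be
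coupled with the true model so that all answers agree unless two tags coincide. This exception has probability at most
$|\mathcal T|^2/D$.

Given distinct tags, the terms $z_1\zeta_a$ and $z_1\zeta'_a$ are independent standard normal variables which are
independent of the spins. So $(U,V)$ has the law \eqref{eq:spinfield}. The procedure uses nothing but $(U,V)$ and independent
randomness. For large $J$ and $D$, we may thus run it under $\PP_\sigma$, at a total error of at most $0.01$.

\emph{Step 3: Removing the truncation.} Answer (C6) with $1+Z_x/(2\kappa B)$ instead. For density access, the procedure now
reads only the values of opened nodes, and it is a rooted exploration. For sample access, it reads only values of label
nodes and of first children of roots, and it is a restricted exploration. In both cases we pad its length to $q$.

The answers change only if the modified procedure evaluates $h$ at a feature node which has a neighbour with $|U_v|>B$. If
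$C_1$ is large, this has probability at most $0.01$. For density access this follows from
Proposition~\ref{pr:gauss}~(iii) and Markov's inequality. For sample access it follows from a union bound over the
$q\kappa$ neighbours of the first children of the roots.

The resulting exploration does not depend on $\sigma$. If $c_2$ is small, Proposition~\ref{pr:gauss} and Pinsker's inequality
show that $p_1$ and $p_{-1}$ are both within total variation distance $0.05$ of $p_0$. The laws of the output of the original
algorithm under the two signs therefore differ by at most $0.1+6\cdot0.01$. Its probability of guessing $\sigma$ is at most
$0.58$.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:upper}}
\label{se:upper}

Here constants $C$ may depend on $\kappa$. Let $r=1/(\kappa-1)=\tan^2\theta<1$ and $S=(1+r)T-rI$. Then $S$ is self-adjoint
with spectrum in $[0,1]$, and $(S+r)g=(1+r)g_1$.

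\begin{lemma}\label{le:hold}
Under Assumption~\ref{as:main}, $T(y,\{y\})\ge1/\kappa$ for $P_Y$-almost all $y$. Hence $S(y,\cdot)$ is a probability
measure for these $y$.
\end{lemma}

\begin{proof}
Let $Y'$ arise from $Y\sim P_Y$ by one step of $T$, and let $G\subset\Omega_Y$ be measurable. For a finite measurable
partition of $G$ into sets $G_i$,
\[
\sum_iP[Y\in G_i,\,Y'\in G_i]\ =\ \sum_i\|K\one_{G_i}\|^2\ \ge\ P_Y[G]/\kappa .
\]
Along a refining sequence of partitions which separates points, the left-hand side decreases to
$\int_GT(y,\{y\})\,P_Y(dy)$. As $G$ is arbitrary, the claim follows.
\end{proof}

\begin{lemma}\label{le:walk}
Let $l\ge1$ be an integer. Let $F(z)=\sum_kf_kz^k$ have real coefficients and satisfy $|F|\le M$ on $|z|<1+1/l$. For
$v\in\{t,g_1\}$ and almost all $y$, one can simulate a variable with mean $F(S)v(y)$ and second moment at most $Cl^2M^2$,
using at most $Cl^3$ calls in expectation. Call (C6) is needed only for $v=g_1$.
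\end{lemma}

\begin{proof}
A \emph{weighted step} from $y$ is made as follows. Draw $100\,l^2$ labels from $T(y,\cdot)$, denote their empirical measure by
$\widehat T$, and let $\widehat S=(1+r)\widehat T-r\delta_y$. This signed measure has mean $S(y,\cdot)$ and total variation
norm
\[
\omega=1+2(1+r)\bigl(1/\kappa-\widehat T\{y\}\bigr)_+ .
\]
By Lemma~\ref{le:hold}, the positive part has second moment at most $1/(400\,l^2)$. So
$E[\omega^2]\le(1+\frac1{5l})^2\le1+\frac1{2l}$. Move to a label $y'$ drawn from $|\widehat S|/\omega$ and record the weight
$\omega\operatorname{sign}\widehat S\{y'\}$. Since $P_Y$ is invariant under $T$, for almost all starting points such steps
almost surely avoid the exceptional set of Lemma~\ref{le:hold}.

After $k$ weighted steps, multiply the weights by the value of $v$ at the last label. For $v=g_1$, use $h(X)$ instead, with
$X$ drawn by (C2). The product has mean $S^kv(y)$ and second moment at most $3(1+\frac1{2l})^k$. Now draw $k$ with probability
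$\pi_k=\frac1{l+1}(1+\frac1l)^{-k}$ and multiply by $f_k/\pi_k$. Cauchy's estimate gives $|f_k|/\pi_k\le(l+1)M$. The claims
follow from $\sum_k\pi_k(1+\frac1{2l})^k=2$ and $\sum_kk\pi_k=l$.
\end{proof}

For density access, we need to estimate the inner product of two functions which are small only in $L^2$. Their product
may be concentrated on rare labels, so a fixed inner sample size will not do.

\begin{lemma}\label{le:product}
Let $M=2^k$ with an integer $k\ge1$, and let $\|f_1\|,\|f_2\|\le1$. Suppose that for almost all $y$ one can simulate unbiased
estimates of $f_1(y)$ and $f_2(y)$ with second moments at most $M^2$. Then $\langle f_1,f_2\rangle$ has an unbiased estimator
with variance at most $Ck$ which uses at most $Ck^2M^2$ such estimates and draws from $P_Y$.
\end{lemma}

\begin{proof}
Draw $Y$ from $P_Y$ and let $m=\max(|f_1(Y)|,|f_2(Y)|)$. Then $m\le M$ and $E[m^2]\le2$. Put $s_j=2^{-j}M$ for $0\le j\le k$.
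Given $Y$, a mean of $4^j$ estimates has variance at most $s_j^2$. By taking medians of means, $Ck4^j$ estimates yield a
number $\widehat m_j$ with $|\widehat m_j-m|\le s_j$, except with probability $M^{-5}$. Let $\tau$ be the first $j<k$ with
$\widehat m_j>2s_j$, and let $\tau=k$ if there is none. Outside an event of probability at most $kM^{-5}\le M^{-4}$,
\[
\tau=j\quad\text{implies}\quad m\le6s_j,\ \text{ and also }\ m>s_j\ \text{ if }j<k .
\]
Let $\Pi_j$ be $\one_{\{\tau=j\}}$ times the product of two means, of $4^j$ fresh estimates of $f_1(Y)$ and of $4^j$ fresh
estimates of $f_2(Y)$. Then $\sum_jE[\Pi_j]=\langle f_1,f_2\rangle$. Using $P[m>s_j]\le2s_j^{-2}$ for $j<k$ and $s_k=1$, we get
\[
E[\Pi_j^2]\ \le\ E\bigl[\one_{\{\tau=j\}}(m^2+s_j^2)^2\bigr]\ \le\ 37^2s_j^4\cdot2s_j^{-2}+4M^4\cdot M^{-4}\ \le\ Cs_j^2 .
\]
One copy of $\Pi_j$ requires no $\widehat m_i$ with $i>j$, and thus at most $Ck4^j$ estimates. The mean of $s_j^2$ independent
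copies has variance at most $C$ and requires at most $CkM^2$ estimates. Add up independent such means for $j=0,\ldots,k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
For $l\ge1$ define
\[
\phi_l(z)=\cos\Bigl(l\artanh\sqrt{\tfrac{l}{l+1}\,z}\Bigr),\qquad R_l(z)=\frac{\phi_l(z)}{\phi_l(-r)},\qquad R_0=1 .
\]
As the cosine is even and $\artanh$ is odd, $\phi_l$ is analytic on $|z|<1+1/l$. It is bounded there by $e^{\pi l/4}$, because
$|\operatorname{Im}\artanh|<\pi/4$ on the unit disc. On $[0,1]$ it is bounded by $1$. By concavity of the arctangent,
\[
\phi_l(-r)=\cosh\Bigl(l\arctan\sqrt{\tfrac{l}{l+1}\,r}\Bigr)\ \ge\ \tfrac12e^{(l-1)\theta}.
\]
Let
\[
F_l^+=R_{l-1}+R_l,\qquad F_l^-(z)=(1+r)\,\frac{R_{l-1}(z)-R_l(z)}{z+r}.
\]
The singularity at $z=-r$ is removable. Using $|z+r|\ge r$ on $[0,1]$, $|z+r|\ge1-r$ for $|z|\ge1$, and the maximum
principle, we obtain
\begin{equation}\label{eq:filter}
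|R_l|,\,|F_l^\pm|\le Ce^{-l\theta}\ \text{ on }[0,1],\qquad|F_l^\pm|\le Ce^{l(\pi/4-\theta)}\ \text{ on }|z|<1+1/l .
\end{equation}
Since $F_l^-(S)g_1=(R_{l-1}(S)-R_l(S))g$, telescoping gives for every integer $L\ge1$
\begin{subequations}
\begin{align}
\langle t,g\rangle&=\sum_{l=1}^L\langle F_l^-(S)t,\,g_1\rangle+\langle t,R_L(S)g\rangle,\label{eq:teleS}\\
\langle t,g\rangle&=\sum_{l=1}^L\langle F_l^+(S)t,\,F_l^-(S)g_1\rangle+\langle t,R_L(S)^2g\rangle .\label{eq:teleD}
\end{align}
\end{subequations}

For sample access, use \eqref{eq:teleS}. Calls (C5) and (C3) produce a label $Y$ whose $P_Y$-density is $g_1\le\frac32$.
Average $\lceil l^2e^{\pi l/2}\rceil$ estimates of $F_l^-(S)t(Y)$ from Lemma~\ref{le:walk}. The result is unbiased for the
$l$th term. By \eqref{eq:filter} and the spectral theorem, its second moment is at most
$\frac32\|F_l^-(S)t\|^2+Ce^{-2l\theta}\le Ce^{-2l\theta}$.

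For density access, use \eqref{eq:teleD}. Divide both functions in the $l$th term by $Ce^{-l\theta}$. By \eqref{eq:filter} and
Lemma~\ref{le:walk}, Lemma~\ref{le:product} then applies with $M\le Cle^{\pi l/4}$.

In both cases the remainder is at most $Ce^{-L\beta}$ in modulus. The $l$th term has an unbiased estimator with variance at
most $Cle^{-2l\beta}$ and expected cost at most $Cl^7e^{\pi l/2}$. For a large constant $C'$, take
$L=\lceil\beta^{-1}\log(C'/\eps)\rceil$ and average $\lceil C'\eps^{-2}l^3e^{-2l\beta}\rceil$ independent copies of the $l$th
estimator. The sum of these averages has bias at most $\eps/2$ and variance at most $\eps^2/24$. So its error exceeds $\eps$
with probability at most $1/6$. As $\eps^{-2}e^{-2l\beta}$ is bounded away from zero for $l\le L$, its expected cost is at most
\[
C\eps^{-2}\sum_{l=1}^Ll^{10}e^{(\pi/2-2\beta)l}.
\]
This is $O(\eps^{-2})$ for $\beta>\pi/4$, and $O(\eps^{-\pi/(2\beta)}L^{11})$ otherwise. Aborting at six times this bound adds
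at most $1/6$ to the probability of failure.
\end{proof}

\end{document}
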